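\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\Sta}{\mathcal{S}}
\newcommand{\Eff}{\mathcal{E}}
\newcommand{\Exe}{\mathcal{X}}
\newcommand{\Ine}{\mathcal{I}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\The}{\mathcal{T}}
\newcommand{\Big@model}{}
\newcommand{\bigmodel}{\mathscr{B}}
\newcommand{\Simp}{\mathcal{S}_{\mathit{imp}}}
\newcommand{\Sall}{\mathcal{S}_{\mathit{imp}*}}
\newcommand{\Iimp}{\mathcal{I}_{\mathit{imp}}}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\pdlmodels}{\models_{\PDL}}
\newcommand{\depmodels}{\models_{\leadsto}}
\newcommand{\NewCons}{\mathit{NewCons}}
\newcommand{\Primes}{\mathit{PI}}
\newcommand{\poss}[1]{\langle #1\rangle}
\newcommand{\PS}{\textbf{PS}}
\newcommand{\PIn}{\textbf{PI}}
\newcommand{\alive}{\mathit{alive}}
\newcommand{\walking}{\mathit{walking}}
\newcommand{\tease}{\mathit{tease}}

\newtheorem{theorem}{Theorem}[section]
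\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}[section]

\title{Metatheory of actions:\\ a short proof of the modularity tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An action theory can be consistent and still entail constraints on states that
its static laws do not express. For finite propositional theories of one action,
equipped with a dependence relation, Herzig and Varzinczak gave an algorithm
whose output is empty exactly when this does not happen. We give a short,
self-contained proof of their theorem. Its single lemma says that the algorithm
examines precisely the reasons for which a state can lack a successor. The same
lemma yields their second correctness theorem, on implicit inexecutability laws,
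under their hypothesis that there are no implicit static laws.
\end{abstract}

\section{Introduction}\label{intro}

A logical description of an action has a static part, which says what the
possible states are, and a dynamic part, which says when the action can be
performed and what it brings about. The second part may restrict the first by
accident. If the action is declared executable in some state, and no state
qualifies as its outcome, then the theory rules that state out. The designer
has written an \emph{implicit static law}.

Herzig and Varzinczak~\cite{HV06} regard the absence of such laws as a basic
requirement of modularity, which they call Postulate~\PS. They work with finite
propositional theories in dynamic logic, and treat the frame problem by means of
a dependence relation. Their main theorem \cite[Theorem~4.3]{HV06} states that
the theory of an action satisfies \PS\ if and only if an algorithm based on
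prime implicates returns the empty set. A companion result
\cite[Theorem~5.2]{HV06} gives a similar test for implicit inexecutability laws,
valid for theories that satisfy \PS. The two proofs take an appendix each, with
six and four lemmas respectively.

Here we derive both theorems, for the same algorithms and with no additional
hypothesis, from one elementary lemma. The idea is to express the frame
conditions at a state $w$ by a single clause $\kappa_w$, which collects the
literals that are false in $w$ and that the action cannot make true. The state
has no successor just when the static laws and the effects triggered in $w$
entail $\kappa_w$. A minimal entailed subclause of $\kappa_w$ then meets all the
conditions that the algorithms impose on a clause: it is prime because it is
minimal, it is beyond the reach of the action because it lies in $\kappa_w$, and
it does not follow from the static laws because $w$ falsifies it.

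Sections~\ref{prelim} and~\ref{postulates} fix the setting and recall the two
postulates. Section~\ref{static} proves the lemma and the main theorem, and
corrects a side claim of~\cite{HV06} about nonempty outputs.
Section~\ref{inexec} deals with inexecutability laws. Earlier work, and what the
present proof owes to it, is discussed in Section~\ref{related}.

\section{Preliminaries}\label{prelim}

The framework is that of~\cite{HV06}. We recall all of it that we need.

\subsection{Dynamic logic}

Fix finite sets of atoms and of actions. The letters $\varphi,\psi$ range over
classical propositional formulas, and $\models$ denotes classical satisfaction
and consequence. A finite set of formulas is identified with its conjunction. A
\emph{clause} is a disjunction of literals, identified with the set of its
disjuncts. The empty clause is~$\bot$.

Modal formulas are built with an operator $[a]$ and its dual $\poss{a}$ for each
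action~$a$.

\begin{definition}
A \emph{$\PDL$-model} consists of a set of worlds, a valuation of the atoms at
each world, and a binary relation $R_a$ on worlds for each action $a$. The
formula $[a]\Phi$ is true at a world if $\Phi$ is true at all its
$R_a$-successors. A model \emph{satisfies} a formula if the formula is true at
all its worlds. We write $\Gamma\pdlmodels\Phi$ if every $\PDL$-model that
satisfies $\Gamma$ satisfies~$\Phi$.
\end{definition}

We allow the set of worlds to be empty. The empty model satisfies every formula,
so this affects no consequence relation, and it spares us a separate case for
inconsistent static laws.

\subsection{Action theories}

From now on the action $a$ is fixed, and `successor' means $R_a$-successor.

\begin{definition}
An \emph{action theory for $a$} is a tuple
$\The=\langle\Sta,\Eff,\Exe,\Ine\rangle$ of finite sets, where
\begin{itemize}
\item $\Sta$ consists of \emph{static laws}, which are classical formulas;
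\item $\Eff$ consists of \emph{effect laws} $\varphi\to[a]\psi$;
\item $\Exe$ consists of \emph{executability laws} $\varphi\to\poss{a}\top$;
\item $\Ine$ consists of \emph{inexecutability laws} $\varphi\to[a]\bot$.
\end{itemize}
A \emph{state} is a valuation that satisfies $\Sta$.
\end{definition}

In~\cite{HV06} the classical formulas $\varphi,\psi$ in these laws, and each
static law, are required to be consistent. We shall not need that. We also write
$\The$ for the union of the four sets, and we put $\Con=\Eff\cup\Ine$. For
$D\subseteq\Con$ let
\[
\varphi_D=\bigwedge\{\varphi:\ \varphi\to[a]\psi\in D\},\qquad
\psi_D=\bigwedge\{\psi:\ \varphi\to[a]\psi\in D\},
\]
the empty conjunction being $\top$.

\subsection{Dependence and the big model}

The theory comes with a \emph{dependence relation} $\leadsto$ between actions
and literals~\cite{CGH99}, which records the literals that an action is allowed
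to make true.

\begin{definition}
A \emph{$\leadsto$-model} is a $\PDL$-model in which, whenever $uR_bv$ and
$b\not\leadsto l$, if the literal $l$ is false at $u$ then it is false at $v$.
We write $\Gamma\depmodels\Phi$ if every $\leadsto$-model that satisfies
$\Gamma$ satisfies $\Phi$.
\end{definition}

Call a literal $l$ \emph{inert} if $a\not\leadsto l$, and a clause inert if all
its literals are. In particular $\bot$ is inert. For a state $w$, let
\begin{align*}
D_w&=\{\varphi\to[a]\psi\in\Con:\ w\models\varphi\},\\
\kappa_w&=\bigvee\{l:\ l\text{ is inert and false in }w\}.
\end{align*}

\begin{definition}
The \emph{big model} $\bigmodel$ has the states as its worlds, each being its
own valuation. Its relation for $a$ is given by
\[
wR_av\quad\text{if and only if}\quad v\models\psi_{D_w}\wedge\neg\kappa_w ,
\]
and its relations for the other actions are empty.
\end{definition}

The conjunct $\neg\kappa_w$ makes $\bigmodel$ a $\leadsto$-model, the conjunct
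$\psi_{D_w}$ makes it satisfy $\Con$, and it satisfies $\Sta$ by the choice of
its worlds. The only laws of $\The$ that can fail in $\bigmodel$ are thus those
of $\Exe$.

\section{Postulates}\label{postulates}

We consider two of the postulates of~\cite{HV06}. In both, $\varphi$ ranges over
all classical formulas.

\begin{itemize}
\item[] \PS\ (\textbf{No implicit static laws}):
\[
\text{if }\ \The\depmodels\varphi,\ \text{ then }\ \Sta\models\varphi .
\]
\item[] \PIn\ (\textbf{No implicit inexecutability laws}):
\[
\text{if }\ \The\depmodels\varphi\to[a]\bot,\ \text{ then }\
\Sta\cup\Ine\pdlmodels\varphi\to[a]\bot .
\]
\end{itemize}

Each asks that a certain kind of consequence be accounted for by the part of the
theory that was meant to express it.

\section{No implicit static laws}\label{static}

We illustrate a failure of \PS\ with a reduced form of the turkey scenario
of~\cite{Thielscher95,HV06}. Let
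\[
\Sta=\{\walking\to\alive\},\quad \Eff=\{\top\to[\tease]\walking\},
\]
\[
\Exe=\{\top\to\poss{\tease}\top\},\quad \Ine=\emptyset,
\]
and let $\alive$ be the only inert literal. Teasing is always possible, and it
leaves the turkey walking, hence alive. Since teasing revives nothing, the
turkey was alive already. So the theory entails $\alive$, while $\Sta$ does not.

The algorithm looks for this pattern among the prime implicates of the effects.

\begin{definition}
A clause $\chi$ is an \emph{implicate} of $\varphi$ if $\varphi\models\chi$. It
is \emph{prime} if moreover $\chi\models\chi'$ for every implicate $\chi'$ of
$\varphi$ with $\chi'\models\chi$. With $\Primes(\varphi)$ the set of prime
implicates of $\varphi$, we put
$\NewCons_{\Sta}(\psi)=\Primes(\Sta\wedge\psi)\setminus\Primes(\Sta)$.
\end{definition}

\begin{definition}
A \emph{blocker} is a pair $(D,\chi)$ in which $D\subseteq\Con$ and $\chi$ is an
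inert clause in $\NewCons_{\Sta}(\psi_D)$. Its \emph{context} is the formula
$\varphi_D\wedge\neg\chi$.
\end{definition}

The set $D$ of a blocker is never empty, because
$\NewCons_{\Sta}(\top)=\emptyset$. Blockers are therefore exactly the pairs that
Algorithm~4.1 of~\cite{HV06} enumerates in its two inner loops and that pass its
dependence test. With this abbreviation, that algorithm reads as follows.

\begin{algorithm}[Herzig and Varzinczak]\label{alg-static}\mbox{}
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
\textbf{input:} $\The$ and $\leadsto$;\quad \textbf{output:} $\Sall$\\
$\Sall:=\emptyset$\\
\textbf{repeat}\\
\>$\Simp:=\emptyset$\\
\>\textbf{for all} $\varphi\to\poss{a}\top\in\Exe$ and all blockers $(D,\chi)$
  \textbf{do}\\
\>\>\textbf{if} $\Sta\cup\Sall\cup\{\varphi,\varphi_D,\neg\chi\}$ is consistent
  \textbf{then}\\
\>\>\>$\Simp:=\Simp\cup\{\neg(\varphi\wedge\varphi_D\wedge\neg\chi)\}$\\
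\>$\Sall:=\Sall\cup\Simp$\\
\textbf{until} $\Simp=\emptyset$
\end{tabbing}
\end{algorithm}

A candidate that passes the consistency test in the first round fails it in the
second, its negation having been added to $\Sall$. A candidate that fails in the
first round fails again. So the algorithm stops after at most two rounds, and
its output is that of the first. In particular, $\Sall\neq\emptyset$ if and only
if
\begin{equation}\label{star}
\begin{array}{c}
\text{some state satisfies both the antecedent of a law in $\Exe$}\\
\text{and the context of a blocker.}
\end{array}\tag{$*$}
\end{equation}

\begin{example}
In the turkey theory $\NewCons_{\Sta}(\walking)=\{\walking,\alive\}$. The only
blocker is $(\Eff,\alive)$, and the output is equivalent to $\alive$.
\end{example}

\begin{lemma}\label{key}\mbox{}
\begin{enumerate}
\item For every blocker $(D,\chi)$ we have
$\The\depmodels(\varphi_D\wedge\neg\chi)\to[a]\bot$.
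\item Every state that has no successor in $\bigmodel$ satisfies the context of
some blocker.
\end{enumerate}
\end{lemma}

\begin{proof}
1. In a $\leadsto$-model of $\The$, suppose that a world where
$\varphi_D\wedge\neg\chi$ is true has a successor $v$. Then $\Sta\wedge\psi_D$
is true at $v$, and so is its implicate $\chi$. But the literals of $\chi$ are
inert and were false, so they are still false at $v$, a contradiction.

2. If $w$ has no successor, then no valuation satisfies
$\Sta\wedge\psi_{D_w}\wedge\neg\kappa_w$. That is, $\kappa_w$ is an implicate of
$\Sta\wedge\psi_{D_w}$. Choose an implicate $\chi\subseteq\kappa_w$ that is
minimal under inclusion. Like $\kappa_w$, it is inert and false in $w$.

The clause $\chi$ is prime. Indeed, let $\chi'$ be an implicate with
$\chi'\models\chi$. If $\chi'$ had a literal $l\notin\chi$, then setting $l$ to
true in $w$ would satisfy $\chi'$ and leave $\chi$ false. Hence
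$\chi'\subseteq\chi$, and $\chi'=\chi$ by minimality.

Finally $\chi\notin\Primes(\Sta)$, since $w$ satisfies $\Sta$ and falsifies
$\chi$. Thus $(D_w,\chi)$ is a blocker, and
$w\models\varphi_{D_w}\wedge\neg\chi$.
\end{proof}

The equivalence of (i) and (ii) below is Theorem~4.3 of~\cite{HV06}.

\begin{theorem}\label{main}
For every action theory $\The$ for $a$ and every dependence relation, the
following are equivalent:
\begin{enumerate}
\item[(i)] $\The$ satisfies \PS;
\item[(ii)] Algorithm~\ref{alg-static} returns $\Sall=\emptyset$;
\item[(iii)] $\bigmodel$ satisfies $\The$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Suppose $\Sall\neq\emptyset$. By~\eqref{star}, some state
satisfies $\varphi\wedge\varphi_D\wedge\neg\chi$, where
$\varphi\to\poss{a}\top\in\Exe$ and $(D,\chi)$ is a blocker. The negation of
this formula therefore does not follow from $\Sta$. It does follow from $\The$,
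by that executability law and Lemma~\ref{key}(1). So \PS\ fails.

(ii)$\Rightarrow$(iii): If $\bigmodel$ does not satisfy $\The$, then some state
satisfies the antecedent of a law in $\Exe$ and has no successor.
Lemma~\ref{key}(2) gives~\eqref{star}, so $\Sall\neq\emptyset$.

(iii)$\Rightarrow$(i): If $\The\depmodels\varphi$ with $\varphi$ classical, then
$\varphi$ is true at all worlds of $\bigmodel$. These are all the valuations of
$\Sta$, so $\Sta\models\varphi$.
\end{proof}

This completes the proof of the main theorem. It is further stated
in~\cite[Theorem~4.4(1) and Corollary~4.1]{HV06} that $\Sta\cup\Sall$ entails
\emph{all} classical consequences of $\The$. For the algorithm as printed there,
this can fail, because $\NewCons$ is always computed from the original $\Sta$.

\begin{example}
Take the laws of \cite[Example~5.2]{HV06}, namely $\Sta=\emptyset$,
$\Eff=\{p\to[a]q\}$, $\Exe=\{\top\to\poss{a}\top\}$ and
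$\Ine=\{q\to[a]\bot\}$, but let no literal be inert. The blockers are
$(\Ine,\bot)$ and $(\Con,\bot)$, so $\Sall$ is equivalent to $\neg q$. Yet $\The$
also entails $\neg p$, since a $p$-world would need a successor satisfying $q$.
\end{example}

The remedy is to restart the whole algorithm on the enlarged static laws.

\begin{corollary}\label{iterate}
Let $\Sta_0=\Sta$, and let $\Sta_{k+1}$ be $\Sta_k$ together with the output of
Algorithm~\ref{alg-static} on
$\The_k=\langle\Sta_k,\Eff,\Exe,\Ine\rangle$ and $\leadsto$. This output is
empty for some $k$ not exceeding the number of states of $\The$. For that $k$
and every classical $\varphi$, we have $\The\depmodels\varphi$ if and only if
$\Sta_k\models\varphi$.
\end{corollary}

\begin{proof}
By Lemma~\ref{key}(1), each formula returned on $\The_k$ follows from $\The_k$.
So all the $\The_k$ have the same $\leadsto$-models. A nonempty output excludes
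at least one valuation of $\Sta_k$, which gives the bound. When the output is
empty, $\The_k$ satisfies \PS\ by Theorem~\ref{main}, and its classical
consequences are those of $\Sta_k$.
\end{proof}

\section{No implicit inexecutability laws}\label{inexec}

Delete the executability law from the turkey theory. Then \PS\ holds, by
Theorem~\ref{main}. However, the theory entails $\neg\alive\to[\tease]\bot$,
which does not follow from $\Sta\cup\Ine$, so \PIn\ fails. Algorithm~5.1
of~\cite{HV06} searches for such laws among the blockers built from effect laws
alone.

\begin{algorithm}[Herzig and Varzinczak]\label{alg-inexec}\mbox{}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textbf{input:} $\Sta$, $\Eff$, $\Ine$ and $\leadsto$;\quad
  \textbf{output:} $\Iimp$\\
$\Iimp:=\emptyset$\\
\textbf{for all} blockers $(D,\chi)$ with $D\subseteq\Eff$ \textbf{do}\\
\>\textbf{if} $\Sta\cup\Ine\not\pdlmodels(\varphi_D\wedge\neg\chi)\to[a]\bot$
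  \textbf{then}\\
\>\>$\Iimp:=\Iimp\cup\{(\varphi_D\wedge\neg\chi)\to[a]\bot\}$
\end{tabbing}
\end{algorithm}

The next statement is Theorem~5.2 of~\cite{HV06}.

\begin{theorem}\label{second}
Let $\The$, with its dependence relation, satisfy \PS. Then $\The$ satisfies
\PIn\ if and only if Algorithm~\ref{alg-inexec} returns $\Iimp=\emptyset$.
\end{theorem}

\begin{proof}
($\Rightarrow$): A member of $\Iimp$ follows from $\The$ by Lemma~\ref{key}(1),
and was selected because it does not follow from $\Sta\cup\Ine$ in $\PDL$. It
would thus violate~\PIn.

($\Leftarrow$): Let $\The\depmodels\varphi\to[a]\bot$, and let $u$ be a world
where $\varphi$ is true in a $\PDL$-model of $\Sta\cup\Ine$. We show that $u$
has no successor. The valuation $w$ at $u$ is a state satisfying $\varphi$. By
\PS\ and Theorem~\ref{main}, $\bigmodel$ satisfies $\The$, so $w$ has no
successor in $\bigmodel$. By Lemma~\ref{key}(2), the context of some blocker
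$(D,\chi)$ is true in $w$, hence at~$u$.

If $D$ contains a law of $\Ine$, the antecedent of that law is true at $u$.
Otherwise $D\subseteq\Eff$, and $\Iimp=\emptyset$ gives
$\Sta\cup\Ine\pdlmodels(\varphi_D\wedge\neg\chi)\to[a]\bot$. In both cases $u$
has no successor.
\end{proof}

\section{Related work}\label{related}

Herzig and Varzinczak~\cite{HV06} are the source of the postulates, the
algorithms and the two correctness statements. The big model is theirs too. We
have written the dependence condition into its relation, as they do in their
Appendix~A. The equivalence of (i) and (iii) in Theorem~\ref{main} is their
Theorem~4.1, and our implication from (i) to (ii) is essentially their argument.
What is different here is the completeness of the two tests.

For the first test, they begin with an inconsistency between the effects, the
static laws and the persisting literals. They extract a member of $\NewCons$
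that conflicts with the persisting literals \emph{modulo $\Sta$}, discard the
literals foreign to that clause, and then argue that the clause is inert
(Lemmas~A.1--A.6). A clause selected in this way need not be inert. In the
turkey theory of Section~\ref{static}, the clause $\walking$ conflicts with
$\neg\alive$ modulo $\Sta$, and the conflict disappears when $\neg\alive$ is
discarded. This is a counterexample to Lemma~A.5 as stated, though not to the
theorem. Choosing the clause inside $\kappa_w$ makes it inert from the start and
removes the need for these steps.

For the second test, they eliminate in turn the executability laws, the frame
axioms and the effect laws from the premises, each time by a separate model
construction (Lemmas~B.1--B.4 and Theorem~8.2). The proof of
Theorem~\ref{second} constructs no further model.

Their work also appeared in a journal version~\cite{HV07} and in Varzinczak's
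thesis~\cite{Var06}. We have not had access to those full texts, so the
comparison above, the numbering and the corrections all refer to~\cite{HV06}.
In later work without a dependence relation, Varzinczak~\cite[Theorem~6.1]{Var10}
again characterizes modularity by the big model, there called canonical. For
checking modularity he refers to the earlier algorithms.

Reiter and de Kleer~\cite{RdK87} and Inoue~\cite{Inoue92} obtain minimal
explanations from prime implicates, and Inoue studies new consequences
restricted to a prescribed set of literals. Lang, Liberatore and
Marquis~\cite{LLM03} develop the related operation of forgetting literals. The
step of shrinking an implicate to a prime one is standard in this
literature~\cite{Marquis00}, and it is among the facts quoted in~\cite{HV06}. We
claim only its application to the clause $\kappa_w$ and the resulting
simplification. The iteration in Corollary~\ref{iterate} is the one that
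\cite{HV06} describes informally, and is an instance of the elimination of
states familiar from Pratt's decision procedure for $\PDL$~\cite{Pratt79}.

\section{Conclusion}

For a finite propositional theory of one action, a state has no successor in the
big model exactly when it satisfies the context of a blocker. The test for \PS\
asks whether an executability law applies in such a state. Once \PS\ holds, the
test for \PIn\ asks whether the stated inexecutability laws cover all such
states. Both correctness theorems thus reduce to Lemma~\ref{key}. The
simplification concerns the proofs only: the algorithms, and their exponential
worst-case cost, are unchanged.

\end{document}
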